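# A Short Proof of Dickinson's Certificate for Copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson showed that a real symmetric matrix $\mathsf X$ is copositive exactly when every nonempty index set $\mathcal I$ admits a vector $\mathbf u$ which has a positive entry, vanishes outside $\mathcal I$, and makes $\mathsf X\mathbf u$ nonnegative on $\mathcal I$. His proof rests on a theorem of Hadeler and on the Farkas Lemma. We give a short proof which needs neither. One direction is a difference of two squares applied to a counterexample of smallest support. The other solves one linear system for each index set, as in Dickinson's algorithm. Hadeler's theorem, and the fact that a certificate contains all minimal zeros up to scaling, each follow in a few more lines.

**Keywords:** Copositive matrix; Certificate; Elementary proof; Minimal zeros

**Mathematics Subject Classification (2020):** 15B48; 15A63; 90C20

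## 1 Introduction

Copositivity of a real symmetric matrix $\mathsf X$ means that the form $\mathbf v^\mathsf T\mathsf X\mathbf v$ takes no negative value on the nonnegative orthant. One vector is enough to refute this property, but deciding it is co-NP-complete [10], so short certificates confirming it are not expected in general. Many criteria are surveyed in [9], and recent sum-of-squares certificates for special families can be found in [1].

Dickinson [4, Theorem 4.6] gave a certificate which exists for every copositive matrix and is checked through linear inequalities. For each principal submatrix it supplies a vector which has at least one positive entry and which that submatrix maps to a nonnegative vector. The version in which the vectors must themselves be nonnegative goes back to Gaddum [5]. Dickinson's theorem also accepts vectors of mixed sign, which is what allows a certificate to be built from linear equations alone.

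The proof in [4] starts from Hadeler's theorem [6] (see also [2]) that a minimal noncopositive principal submatrix has an entrywise nonpositive inverse. It derives five equivalent conditions for noncopositivity and passes to their alternative systems using two corollaries of the Farkas Lemma. The Farkas Lemma can be bypassed by using the inverse directly, together with [4, Algorithm 2], but Hadeler's theorem then still has to be proved. A standard way to do this is to minimise the form over a family of simplices, apply Lagrange multipliers, deduce nonsingularity, and take a limit.

The purpose of this paper is to prove Dickinson's theorem directly from the definition of copositivity. The only background fact we use is that a square matrix either is invertible or has a nonzero kernel vector.

Our basic step is to subtract a multiple of a certificate vector $\mathbf u$ from a nonnegative vector until an entry vanishes. For nonnegative $\mathbf u$ this is the classical inductive argument for Gaddum's criterion, or equivalently for the copositivity of symmetric semimonotone matrices; see [3, Sections 3.8 and 3.9]. A similar step is applied to zeros in [8, Section 3]. The classical argument uses $\mathbf u^\mathsf T\mathsf X\mathbf u\ge0$, which can fail for mixed signs. Our contribution is the observation that this inequality is unnecessary once the change in the form is factored as a difference of squares. We are not aware of an earlier proof of Dickinson's theorem along these lines.

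## 2 Notation

We largely follow [4]. For a positive integer $n$, let $[1{:}n]=\{1,\dots,n\}$, and let $\mathbb P[n]$ be the collection of its nonempty subsets. We write $\mathbb R^n_+$ for the nonnegative orthant, $\mathbf e_i$ for the $i$th unit vector and $\mathbf 1$ for an all-ones vector. The real symmetric matrices of order $n$ form the set $\mathcal S^n$, and

$$\mathcal{COP}^n=\{\mathsf X\in\mathcal S^n:\ \mathbf v^\mathsf T\mathsf X\mathbf v\ge0\ \text{ for all }\mathbf v\in\mathbb R^n_+\}.$$

The principal submatrix of $\mathsf X$ indexed by $\mathcal I\in\mathbb P[n]$ is $\mathsf X_\mathcal I$. For $\mathbf y\in\mathbb R^n$ we put

$$\operatorname{supp}(\mathbf y)=\{i:y_i\ne0\},\qquad \operatorname{supp}_{\ge0}(\mathbf y)=\{i:y_i\ge0\}.$$

The set $\mathbb R^n\setminus(-\mathbb R^n_+)$ consists of the vectors with at least one positive entry. Given $\mathsf X\in\mathcal S^n$, we say that $\mathbf u$ *covers* $\mathcal I$ if

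$$\mathbf u\in\mathbb R^n\setminus(-\mathbb R^n_+)\qquad\text{and}\qquad\operatorname{supp}(\mathbf u)\subseteq\mathcal I\subseteq\operatorname{supp}_{\ge0}(\mathsf X\mathbf u).$$

## 3 Shrinking the Support

In this section we show that a covered support can be made smaller without increasing the form.

**Lemma 3.1.** *Let $\mathsf X\in\mathcal S^n$ and $\mathbf v\in\mathbb R^n_+$, and let $\mathbf u$ cover $\operatorname{supp}(\mathbf v)$. Then for some $t>0$ the vector $\mathbf w=\mathbf v-t\mathbf u$ satisfies*

$$\mathbf w\in\mathbb R^n_+,\qquad \operatorname{supp}(\mathbf w)\subsetneq\operatorname{supp}(\mathbf v),\qquad \mathbf w^\mathsf T\mathsf X\mathbf w\le\mathbf v^\mathsf T\mathsf X\mathbf v.$$

*Proof.* Take $t=\min\{v_i/u_i:u_i>0\}$. This exists because $\mathbf u$ has a positive entry, and is positive because $\operatorname{supp}(\mathbf u)\subseteq\operatorname{supp}(\mathbf v)$. Then $\mathbf w$ is nonnegative, and it vanishes both outside $\operatorname{supp}(\mathbf v)$ and at an index attaining the minimum. As $\mathsf X$ is symmetric,

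$$\mathbf v^\mathsf T\mathsf X\mathbf v-\mathbf w^\mathsf T\mathsf X\mathbf w=(\mathbf v+\mathbf w)^\mathsf T\mathsf X(\mathbf v-\mathbf w)=t\sum_{i\in\operatorname{supp}(\mathbf v)}\underbrace{(v_i+w_i)}_{\ge0}\,\underbrace{(\mathsf X\mathbf u)_i}_{\ge0}\ \ge\ 0.\qquad\square$$

The following example shows why the factorisation matters.

**Example 3.2.** For nonnegative $\mathbf u$ one can instead expand

$$\mathbf v^\mathsf T\mathsf X\mathbf v-\mathbf w^\mathsf T\mathsf X\mathbf w=2t\,\mathbf w^\mathsf T\mathsf X\mathbf u+t^2\,\mathbf u^\mathsf T\mathsf X\mathbf u$$

and note that both terms are nonnegative. Now take

$$\mathsf X=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad \mathbf v=\begin{pmatrix}2\\1\end{pmatrix},\qquad \mathbf u=\begin{pmatrix}2\\-1\end{pmatrix},\qquad \mathsf X\mathbf u=\begin{pmatrix}0\\3\end{pmatrix}.$$

Here $\mathbf u$ covers $\{1,2\}$, with $t=1$ and $\mathbf w=(0,2)^\mathsf T$. The two terms are $12$ and $-3$, so the termwise argument fails even though $\mathsf X$ is copositive. In Lemma 3.1 the same difference appears as $2\cdot0+3\cdot3$, with every factor nonnegative.

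## 4 Certifying Copositivity

We can now prove Dickinson's theorem.

**Theorem 4.1** ([4, Theorem 4.6])**.** *A matrix $\mathsf X\in\mathcal S^n$ is copositive if and only if some set $\mathcal U\subseteq\mathbb R^n\setminus(-\mathbb R^n_+)$ contains, for each $\mathcal I\in\mathbb P[n]$, a vector $\mathbf u$ with $\operatorname{supp}(\mathbf u)\subseteq\mathcal I\subseteq\operatorname{supp}_{\ge0}(\mathsf X\mathbf u)$.*

*Proof.* The condition says that every $\mathcal I\in\mathbb P[n]$ is covered by some vector.

Suppose that this holds but $\mathsf X\notin\mathcal{COP}^n$. Among the vectors $\mathbf v\in\mathbb R^n_+$ with $\mathbf v^\mathsf T\mathsf X\mathbf v<0$, choose one with the fewest nonzero entries. Its support is nonempty and hence covered. Lemma 3.1 then gives such a vector with fewer nonzero entries, a contradiction.

Conversely, let $\mathsf X\in\mathcal{COP}^n$ and $\mathcal I\in\mathbb P[n]$. It suffices to find $\mathbf y$ with a positive entry and with $\mathsf X_\mathcal I\mathbf y$ nonnegative, since $\mathbf y$ padded with zeros then covers $\mathcal I$. If $\mathsf X_\mathcal I$ is singular, take a nonzero kernel vector, changing its sign if necessary. Otherwise solve $\mathsf X_\mathcal I\mathbf y=\mathbf 1$. If this nonzero $\mathbf y$ had no positive entry, then padding $-\mathbf y$ with zeros would give $\mathbf v\in\mathbb R^n_+$ with $\mathbf v^\mathsf T\mathsf X\mathbf v=\mathbf y^\mathsf T\mathbf 1<0$, contrary to copositivity. $\square$

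We call such a set $\mathcal U$ a *certificate* for $\mathsf X$.

**Remark 4.2.** The choice of $\mathbf y$ above is that of [4, Algorithm 2]. It produces a certificate of at most $2^n-1$ vectors, each found from a linear system. The whole proof uses only arithmetic and comparisons, so Theorem 4.1 remains true with $\mathbb R$ replaced throughout by any ordered field.

It is noted in [4, Remark 4.7] that over $\mathbb R$ the certificate may be taken to be nonnegative. This is not needed for Theorem 4.1, but for completeness we prove it by the standard first-order argument.

**Lemma 4.3** ([5])**.** *Every $\mathsf X\in\mathcal{COP}^n$ has a certificate contained in $\mathbb R^n_+\setminus\{\mathbf 0\}$.*

*Proof.* Given $\mathcal I\in\mathbb P[n]$, let $\mathbf u$ minimise the form over the compact simplex $\operatorname{conv}\{\mathbf e_i:i\in\mathcal I\}$. For $i\in\mathcal I$, the derivative of the form at $\mathbf u$ in the direction $\mathbf e_i-\mathbf u$ is $2(\mathbf e_i-\mathbf u)^\mathsf T\mathsf X\mathbf u$, and by minimality this is nonnegative. Hence $(\mathsf X\mathbf u)_i\ge\mathbf u^\mathsf T\mathsf X\mathbf u\ge0$, so $\mathbf u$ covers $\mathcal I$. $\square$

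## 5 Minimal Zeros and Nonpositive Inverses

Two further known results follow quickly from Lemma 3.1.

A *zero* of $\mathsf X\in\mathcal{COP}^n$ is a vector $\mathbf v\in\mathbb R^n_+\setminus\{\mathbf 0\}$ with $\mathbf v^\mathsf T\mathsf X\mathbf v=0$. It is *minimal* if no zero has its support strictly contained in $\operatorname{supp}(\mathbf v)$. Minimal zeros are used in studying extremal copositive matrices [7, 8]. In [4] the next result is obtained from two earlier lemmas on the structure of zeros, which we do not need.

**Corollary 5.1** ([4, Lemma 5.2])**.** *Every certificate $\mathcal U$ for $\mathsf X\in\mathcal{COP}^n$ contains a positive multiple of each minimal zero $\mathbf v$ of $\mathsf X$.*

*Proof.* Apply Lemma 3.1 with a vector $\mathbf u\in\mathcal U$ covering $\operatorname{supp}(\mathbf v)$. By copositivity $\mathbf w^\mathsf T\mathsf X\mathbf w=0$, so the minimality of $\mathbf v$ forces $\mathbf w=\mathbf 0$. Thus $\mathbf u=\mathbf v/t$. $\square$

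Finally, we recover the theorem from which the proof in [4] starts.

**Corollary 5.2** ([6, Theorem 2])**.** *Suppose that all proper principal submatrices of $\mathsf X\in\mathcal S^n$ are copositive. Then $\mathsf X$ fails to be copositive exactly when it has an entrywise nonpositive inverse.*

*Proof.* By assumption, the form is nonnegative at every vector of $\mathbb R^n_+$ with a zero entry. So if $\mathbf v\in\mathbb R^n_+$ has $\mathbf v^\mathsf T\mathsf X\mathbf v<0$, then $\operatorname{supp}(\mathbf v)=[1{:}n]$, and by Lemma 3.1 no vector covers $[1{:}n]$. In other words,

$$\mathsf X\mathbf u\in\mathbb R^n_+\quad\Longrightarrow\quad-\mathbf u\in\mathbb R^n_+.$$

Applying this to a kernel vector and to its negative shows that $\mathsf X$ is invertible. Applying it to each $\mathsf X^{-1}\mathbf e_i$ shows that the inverse is nonpositive.

Conversely, if $\mathsf X^{-1}$ exists and is nonpositive, then $\mathbf v=-\mathsf X^{-1}\mathbf 1$ lies in $\mathbb R^n_+\setminus\{\mathbf 0\}$ and $\mathbf v^\mathsf T\mathsf X\mathbf v=-\mathbf v^\mathsf T\mathbf 1<0$. $\square$

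## 6 Conclusion

We have proved Dickinson's characterisation of copositivity in full, including certificates with vectors of mixed sign. The proof of Theorem 4.1 uses no theorem of the alternative, no limit or compactness argument, and no structure theorem for minimal noncopositive matrices. The certificate is valid because each of its vectors gives a direction along which a point with covered support can be moved to a smaller face of the orthant without increasing the form. The same step accounts for the minimal zeros in a certificate and for Hadeler's theorem.
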